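# An Order Condition for Instrumental Variable Identification of Polynomials in Several Mismeasured Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument identifies a polynomial in one mismeasured regressor. The general theorem of Schennach (2007) falls back on this fact when the Fourier transform of the regression function is concentrated at the origin. This paper asks whether the fact survives the addition of a second mismeasured regressor, and finds that it does not.

We keep the standard assumptions: the first-stage disturbance is independent of the instruments, while the equation and measurement errors are only mean independent. For almost every polynomial of degree $K$ in $d$ regressors, the coefficient of a monomial of degree $j$ is identified if and only if

$$d\binom{j+d+1}{d-1}\ \ge\ \binom{K-j+d-2}{d-1}.$$

With two regressors, the intercept is therefore generically lost from degree 7 on, and the slopes from degree 10 on. The failure concerns the entire distribution of the data. It occurs whenever the first-stage disturbance has bounded support with nonempty interior and the errors are sufficiently dispersed. In that case we also obtain the exact generic dimension of the identified set.

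All polynomials are identified if and only if $d=1$, $K\le 3$ or $(d,K)=(2,4)$. For $d\ge2$, assuming constant conditional moments of the measurement error up to a fixed order cannot restore identification in all degrees, but order $K-1$ suffices in degree $K$.

## 1 Introduction

When the regression $y=\theta'x^*+\Delta y$ is linear, the number of mismeasured regressors is immaterial. As long as the instruments move every component of $x^*$, the argument for one regressor applies to any number of them. One would expect the same of the polynomial model

$$y=g(x^*)+\Delta y,\qquad x=x^*+\Delta x,\qquad x^*=z+v,$$

where $z$ is the first-stage prediction and $v$ is independent of $z$. With one regressor, Hausman, Ichimura, Newey, and Powell (1991) recover $g$ from $E[y|z]$ and $E[xy|z]$. With $d$ regressors there are $d+1$ such conditional expectations and still only two unknown functions, $g$ and the distribution of $v$.

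This count is misleading. Take $d=2$ and

$$g(t)=t_1^5+t_1^2t_2^2+t_2^5. \tag{1}$$

Raise $E[v_1^5]$ and $E[v_2^5]$ by $2\epsilon$, lower $E[v_1^2v_2^2]$ by $5\epsilon$, and hold all other moments up to order six fixed. Then $E[g(z+v)|z]$ changes by $4\epsilon-5\epsilon=-\epsilon$, while $E[v_ig(z+v)|z]$ changes by $10\epsilon z_i-10\epsilon z_i=0$. Adding $\epsilon$ to the intercept restores all three conditional expectations.

Existing results do not cover this situation. Newey (2001) estimates the model assuming identification, and Wang and Hsiao (2011) study integrable regression functions. Schennach (2007), whose working paper version we follow, takes the regressor to be scalar. She proves nonparametric identification from the ordinary part of the Fourier transform of $g$, and refers the polynomial case to Hausman et al. (1991). Zinde-Walsh (2014) allows several regressors, but needs the support of the transform to have the origin in its interior, which excludes polynomials. Ben-Moshe, D'Haultfœuille, and Lewbel (2017) consider polynomials in several variables of which one is mismeasured. Other approaches rest on conditional independence and completeness (Hu and Schennach (2008)) or on small measurement errors (Evdokimov and Zeleneev (2023)).

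The present paper determines what instruments identify about a multivariate polynomial. Theorem 1 gives a necessary and sufficient rank condition. Theorem 2, the main result, reduces it to a count for almost every polynomial and shows that failure is the rule once the degree is large enough. Theorem 3 lists the cases in which failure never occurs. Theorem 4 shows what stronger assumptions on $\Delta x$ achieve. Theorem 5 converts a root $n$ consistent and asymptotically normal reduced form into such an estimator of each identified parameter.

The mechanism is known in algebra. A function on a nonreduced point can have zero differential without being constant. Examples go back to Reiffen (1967), and recent ones appear in arXiv:2612.44121. They are tied to Saito's (1971) theorem that a function with an isolated critical point lies in the ideal of its partial derivatives only if it is weighted homogeneous in suitable coordinates.

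The closest algebraic work is Jelisiejew (2017), which extends Elias and Rossi (2012). His tangent spaces are closely related to the space in our rank condition. The pairs $(d,K)$ in our Corollary 1 are those in his Conjecture 1.2 on canonically graded algebras, whose "only if" part he proves. To our knowledge, the connection with identification, the coefficient-by-coefficient condition and the dimension formula are new.

## 2 Review of Polynomial Duality

The Fourier transform of a polynomial consists of derivatives of a delta function. Multiplying it by a characteristic function involves only a Taylor expansion at the origin, so formal power series can replace generalized functions.

Let $\mathcal P_K$ be the real polynomials of degree at most $K$ in $d$ variables. Let $\mathcal H_m$ be the *forms* (homogeneous polynomials) of degree $m$, and set

$$h_m=\dim\mathcal H_m=\binom{m+d-1}{d-1},\qquad h_m=0\text{ for }m<0.$$

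A formal power series $q(s)$ acts on a polynomial $p(t)$ as the differential operator $q(D)$, where $D=(\partial_1,\dots,\partial_d)$. If $q(0)\ne0$, this operator is invertible. Hence $q(D)p=0$ with $p\neq0$ forces $q(0)=0$.

The pairing $\langle q,p\rangle=(q(D)p)(0)=\sum_\alpha\alpha!\,q_\alpha p_\alpha$ is an inner product on polynomials. It satisfies

$$\langle q,t^\beta p\rangle=\langle\partial^\beta q,p\rangle,\qquad \langle q,L(D)p\rangle=\langle qL,p\rangle=\langle L,q(D)p\rangle. \tag{2}$$

**Definition 1** *For nonzero $L\in\mathcal P_K$, the parameter $L$ is the linear functional $g\mapsto\langle L,g\rangle$. Its order is the lowest degree appearing in $L$, and its initial form is the component of that degree.*

Every nonzero linear functional on $\mathcal P_K$ is of this type. The coefficient of $t^\alpha$ has order $|\alpha|$, a value $g(t_0)$ has order 0, and a marginal effect $\partial_ig(t_0)$ has order 1.

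We use Euler's identity, $\sum_it_i\partial_ip=mp$ for $p\in\mathcal H_m$. We also use the formula

$$Q(D)(a\cdot t)^k=\frac{k!}{(k-m)!}\,Q(a)\,(a\cdot t)^{k-m}\qquad(Q\in\mathcal H_m,\ m\le k). \tag{3}$$

With $k=m$, it shows that the powers $(a\cdot t)^m$ span $\mathcal H_m$. Finally, we need the following result (see also Brambilla and Ottaviani (2008)).

**Theorem (Alexander and Hirschowitz (1995))** *Let $e\ge1$. The complex forms of degree $e$ in $d$ variables whose gradient vanishes at $N$ generic points make up a space of dimension $\max\{0,h_e-dN\}$. The only exceptions are $e=2$ with $2\le N\le d-1$, and $(e,d,N)\in\{(3,5,7),(4,3,5),(4,4,9),(4,5,14)\}$.*

## 3 Identification

### 3.1 The model

Let $y$ be scalar and let $x,x^*,z,v$ take values in $\mathbb R^d$. We consider

$$\begin{aligned}y&=g(x^*)+\Delta y,&&E[\Delta y\,|\,z,v]=0,\\ x&=x^*+\Delta x,&&E[\Delta x\,|\,z,v,\Delta y]=0,\\ x^*&=z+v,&&v\text{ independent of }z,\quad E[v]=0.\end{aligned} \tag{4}$$

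Only $(y,x,z)$ is observed. This is the vector version of the model in Schennach (2007), where $z=E[x|w]$ for instruments $w$ and our $v$ is written $-u$. Fix $K\ge1$. A *structure* is a function $g$ together with a distribution of $(z,v,\Delta y,\Delta x)$ satisfying (4) and the following assumption.

**Assumption 1** *(i) $g\in\mathcal P_K$. (ii) No nonzero element of $\mathcal P_K$ vanishes on the support of $z$. (iii) Given $z$, the variables $v,\Delta y,\Delta x$ have finite moments of all orders.*

Part (iii) only saves bookkeeping, as finitely many moments are used.

**Definition 2** *The identified set of a structure consists of the regression functions of all structures giving the same distribution of $(y,x,z)$. A parameter is identified at $g$ if it is constant on the identified set of every structure with regression function $g$. The polynomial $g$ is identified if all parameters are identified at $g$.*

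Our negative results hold at every structure satisfying the next condition. Let $\lambda$ denote the uniform distribution on a cube $[-1,1]^k$, with $k$ given by the context.

**Assumption 2** *(i) The support of $v$ is bounded and has an interior point. (ii) There are $c>0$ and a function $\sigma$ with $\sigma(z)\ge c(1+|z|)^K$ almost surely, such that the conditional distribution of $(y/\sigma(z),\,x-z)$ given $(z,v)$ is almost surely at least $c\lambda$.*

Given (i), part (ii) holds if $(\Delta y/\sigma(z),\Delta x)$ is nondegenerate normal and independent of $(z,v)$. Such structures exist for every $g$ and every distribution of $z$ allowed by Assumption 1. When $z$ is bounded, $\sigma$ may be constant, so homoskedastic normal errors are covered. We claim no failure of identification at structures that violate Assumption 2.

### 3.2 The identified set

Let $M(s)=\sum_\alpha E[v^\alpha]s^\alpha/\alpha!$. Taylor's formula gives

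$$E[v^\beta g(z+v)\,|\,z]=\big((\partial^\beta M)(D)g\big)(z). \tag{5}$$

By (4), the observable polynomials $W(z)=E[y|z]$ and $C_i(z)=E[(x_i-z_i)y|z]$ are therefore

$$W=M(D)g,\qquad C_i=(\partial_iM)(D)g,\quad i=1,\dots,d. \tag{6}$$

These are the equations of Hausman et al. (1991). Define the linear spaces

$$\begin{aligned}\mathcal N(g)&=\{\delta(D)g:\ \delta(0)=0,\ (\partial_i\delta)(D)g=0\text{ for all }i\},\\ \mathcal U(g)&=\Big\{c_0+\sum_it_i\,Q_i(D)g:\ c_0\in\mathbb R,\ Q_i\text{ polynomials}\Big\}.\end{aligned}$$

In the first, $\delta$ may range over power series or over $\mathcal P_{K+1}$, because higher terms have no effect. Since $M(D)$ is invertible, $\mathcal N(g)=\mathcal N(W)$ would follow if $\mathcal N(g)$ were closed under differentiation, but we do not use this. Section 6 shows how to compute $\mathcal N(g)$ from $W$ and the $C_i$.

**Theorem 1**

*(i) The identified set of any structure is contained in $g+\mathcal N(g)$.*

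*(ii) Under Assumption 2, it contains a neighborhood of $g$ in $g+\mathcal N(g)$.*

*(iii) The parameter $L$ is identified at $g$ if and only if*

$$L(D)g\in\mathcal U(g). \tag{7}$$

*If (7) fails, $L$ is nonconstant on the identified set of every structure with regression function $g$ that satisfies Assumption 2.*

Part (ii) requires matching the whole distribution of the data. We give the construction in a form that also serves Section 5. For $J\ge1$, consider:

**Condition $\mathrm C_J$** *For $|\beta|\le J$, $E[\Delta x^\beta\,|\,z,v,\Delta y]$ equals an unknown constant $\mu_\beta$.*

Condition $\mathrm C_1$ is already part of (4).

**Lemma 1** *Let a structure with $g\ne0$ satisfy Assumption 2 and $\mathrm C_J$. For every sufficiently small $\delta\in\mathcal P_{K+J}$ such that*

$$\delta(0)=0,\qquad(\partial^\beta\delta)(D)g=0\quad\text{for }1\le|\beta|\le J, \tag{8}$$

*there is a structure satisfying $\mathrm C_J$, with regression function $\tilde g=g+\delta(D)g$, that gives the same distribution of $(y,x,z)$.*

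**Proof.** Since $g\neq0$, (8) forces $\partial^\beta\delta(0)=0$ for $|\beta|\le J$. Thus $\tilde M=M/(1+\delta)$ agrees with $M$ up to degree $J$. Leibniz's rule applied to $M=(1+\delta)\tilde M$, together with (8), gives

$$(\partial^\beta M)(D)g=(\partial^\beta\tilde M)(D)\tilde g\qquad(|\beta|\le J). \tag{9}$$

Let $F$ be the distribution of $v$. Monomials are linearly independent in $L^2(F)$, so there is a unique $a\in\mathcal P_{K+J}$ with $\int v^\alpha(1+a)\,dF=\partial^\alpha\tilde M(0)$ for $|\alpha|\le K+J$. Set

$$b(v,z)=\frac{\tilde g(z+v)(1+a(v))-g(z+v)}{\sigma(z)}.$$

As $\delta\to0$, both $a$ and $b$ tend to zero uniformly in $(v,z)$ outside a null set. The choice of $a$, with (5) and (9), yields

$$\int v^\beta a(v)\,dF(v)=0,\qquad\int v^\beta b(v,z)\,dF(v)=0\qquad(|\beta|\le J). \tag{10}$$

Write $\eta=y/\sigma(z)$ and $\xi=x-z$. Take an orthonormal basis $(e_k)$ of $\mathcal P_J$ in $L^2(\lambda)$ and let

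$$R(v,\xi)=\sum_ke_k(\xi)\sum_{|\beta|\le J}\frac{\mu_\beta}{\beta!}\,\partial^\beta e_k(v).$$

For $J=1$, this is $1+3v\cdot\xi$. In general, $R$ has degree at most $J$ in $v$, and $\int p(\xi)R(v,\xi)\lambda(d\xi)=\sum_\beta\mu_\beta\partial^\beta p(v)/\beta!$ for $p\in\mathcal P_J$. In particular,

$$\int(\xi-v)^\beta R(v,\xi)\,\lambda(d\xi)=\mu_\beta\qquad(|\beta|\le J,\ \mu_0=1). \tag{11}$$

Add to the conditional distribution of $(v,\eta,\xi)$ given $z$ the signed measure

$$\big(a(v)+3b(v,z)\eta\big)\,R(v,\xi)\,F(dv)\,\lambda(d\eta,d\xi). \tag{12}$$

For small $\delta$, the sum is nonnegative by Assumption 2, and $1+a>0$ on the support of $F$. By (10), the measure (12) vanishes when $v$ is integrated out. The sum is therefore a probability distribution, and the distribution of $(y,x,z)$ is unchanged.

It remains to check the model's restrictions. The new distribution of $v$ is $(1+a)F$, which does not depend on $z$ and has mean zero. Since $\int\eta^2d\lambda=1/3$, the new mean of $y$ given $(z,v)$ is

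$$\frac{g(z+v)+\sigma(z)b(v,z)}{1+a(v)}=\tilde g(z+v).$$

For bounded $\psi$ and $|\beta|\le J$, the function $\psi(v,\eta)\big((\xi-v)^\beta-\mu_\beta\big)$ integrates to zero under the original distribution by $\mathrm C_J$, and under (12) by (11). So $\mathrm C_J$ continues to hold. Moments remain finite because (12) has bounded support. ∎

**Proof of Theorem 1.** (i) Suppose $(\tilde g,\tilde M)$ gives the same $W$ and $C_i$, and put $\delta=M/\tilde M-1$. The first equation in (6) gives $\tilde g=g+\delta(D)g$. By the product rule,

$$(\partial_iM)(D)g=(\partial_i\tilde M)(D)\tilde g+\tilde M(D)(\partial_i\delta)(D)g.$$

The remaining equations in (6) thus give $(\partial_i\delta)(D)g=0$.

(ii) The case $g=0$ is trivial. Otherwise, apply Lemma 1 with $J=1$. The linear map $\delta\mapsto\delta(D)g$ takes the solutions of (8) onto $\mathcal N(g)$ and is therefore open.

(iii) By (2), $\delta\in\mathcal P_{K+1}$ solves (8) with $J=1$ exactly when it is orthogonal to $\mathcal U(g)$. Also, $\langle L,\delta(D)g\rangle=\langle\delta,L(D)g\rangle$. Hence $L$ vanishes on $\mathcal N(g)$ exactly when (7) holds. Parts (i) and (ii) complete the proof. ∎

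## 4 The Order Condition

### 4.1 Heuristic treatment of the intercept

For the intercept, (7) asks that $g=c_0+\sum_it_iQ_i(D)g$. When $g$ is homogeneous, Euler's identity supplies this representation.

In general, write $g=f+f'+\cdots$ with $f\in\mathcal H_K$ and $f'\in\mathcal H_{K-1}$. Euler's identity reproduces $f$ but leaves the remainder $f'/K$ in the next degree. To absorb it, we have the $dh_2$ products of a coordinate with a second derivative of $f$. The form $f'$, however, has $h_{K-1}$ free coefficients. This suggests that identification requires $dh_2\ge h_{K-1}$. For $d=1$ the inequality always holds. For $d\ge2$ only its right side grows with $K$.

### 4.2 General case

Define

$$r_j=\min\big\{h_j,\ \max\{0,\ h_{K-j-1}-dh_{j+2}\}\big\}.$$

"Almost every" refers to Lebesgue measure on $\mathcal P_K$.

**Theorem 2**

*(i) For almost every $g$,*

$$\dim\mathcal N(g)=\sum_{j=0}^Kr_j. \tag{13}$$

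*Under Assumption 2, this is the dimension of the identified set.*

*(ii) Fix a parameter of order $j$. It is identified at almost every $g$ if*

$$d\,h_{j+2}\ \ge\ h_{K-j-1}, \tag{14}$$

*and it fails to be identified at almost every $g$ otherwise.*

The proof uses two families of linear maps built from the two leading forms $f,f'$ of $g$:

$$\begin{aligned}A_m&:\mathcal H_m^{\,d}\to\mathcal H_{K-m+1},&A_mQ&=\sum_it_iQ_i(D)f&&(0\le m\le K),\\ B_j&:\mathcal H_j\to\mathcal H_{K-j-1}/\operatorname{im}A_{j+2},&B_j\Lambda&=\Lambda(D)f'&&(0\le j\le K-2).\end{aligned}$$

**Lemma 2** *For almost every $(f,f')$, each $A_m$ has rank $\min\{dh_m,h_{K-m+1}\}$ and each $B_j$ has rank $r_j$.*

The lemma is proved in the Appendix from the Alexander–Hirschowitz theorem.

**Proof of Theorem 2.** Let $(f,f')$ be as in Lemma 2 and write $\mathcal U=\mathcal U(g)$. If $L$ has order at least $K-1$, then $L(D)g$ has degree at most one and lies in $\mathcal U$ by Euler's identity. These parameters are identified, in agreement with $r_{K-1}=r_K=0$.

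For $j\le K-2$ and $L=L_j+L_{j+1}+\cdots$ with $L_k\in\mathcal H_k$, put

$$\Psi_j(L)=(K-j)\,L(D)g-\sum_it_i\,\partial_iL(D)g.$$

Then $\Psi_j(L)$ equals $(K-j)L(D)g$ modulo $\mathcal U$. Its degree is at most $K-j-1$, and its component of that degree is

$$L_j(D)f'+L_{j+1}(D)f. \tag{15}$$

The second term lies in $\operatorname{im}A_{j+2}$ by Euler's identity.

We claim that *a nonzero $\Lambda\in\mathcal H_j$ is the initial form of an identified parameter if and only if $B_j\Lambda=0$.*

*Necessity.* If $A_{j+2}$ is onto, then $B_j=0$ and there is nothing to prove. Otherwise $dh_{j+2}<h_{K-j-1}$. Since $h_m$ is nondecreasing in $m$, Lemma 2 shows that $A_m$ is injective for all $m\le j+2$.

Let $L$ be identified with initial form $\Lambda$, so that $\Psi_j(L)=c_0+\sum_it_iQ_i(D)g$. Suppose the lowest degree $m$ occurring in $Q=(Q_1,\dots,Q_d)$ is less than $j+2$. By injectivity of $A_m$, the right side then has a nonzero component of degree $K-m+1>K-j-1$, which is impossible. Hence $Q$ has no terms of degree below $j+2$, and (15) lies in $\operatorname{im}A_{j+2}$. This gives $B_j\Lambda=0$.

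*Sufficiency.* If $B_j\Lambda=0$ with $\Lambda\ne0$, then $r_j<h_j$, so $h_j+dh_{j+2}>h_{K-j-1}$. This inequality persists as $j$ increases. Hence $B_k$ is onto for $j<k\le K-2$. Let

$$\mathcal U'=\mathcal U+\{L'(D)g:\ L'\text{ has no terms of degree}\le j\}.$$

For each such $k$, every form of degree $K-k-1$ is the leading component of

$$\sum_it_iQ_i(D)g+\Psi_k(L')\in\mathcal U'$$

for some $Q\in\mathcal H_{k+2}^{\,d}$ and $L'\in\mathcal H_k$. As $\mathcal U'$ contains the constants, induction on the degree gives $\mathcal P_{K-j-2}\subset\mathcal U'$.

Now write $\Lambda(D)f'=A_{j+2}Q$. Then $\Psi_j(\Lambda)-\sum_it_iQ_i(D)g\in\mathcal P_{K-j-2}$, so $\Lambda(D)g\in\mathcal U'$. This means that $\Lambda-L'$ satisfies (7) for some $L'$ with no terms of degree at most $j$. The claim is proved.

(i) The identified parameters, together with zero, form the orthogonal complement of $\mathcal N(g)$ in $\mathcal P_K$. The dimension of a space of polynomials is the sum over $j$ of the dimensions of its spaces of initial forms of degree $j$. By the claim and Lemma 2, this sum is $\sum_j(h_j-r_j)$, which gives (13).

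(ii) If (14) holds, then $r_k=0$ for all $k\ge j$. Every nonzero form of degree between $j$ and $K$ is then the initial form of an identified parameter. By descending induction on the order, all parameters of order at least $j$ are identified.

If (14) fails, then $j\le K-2$, and $\operatorname{im}A_{j+2}$ is a proper subspace depending only on $f$. Let $\Lambda$ be the initial form of the given parameter. The map $f'\mapsto\Lambda(D)f'$ is onto $\mathcal H_{K-j-1}$, because its adjoint, multiplication by $\Lambda$, is injective. So for each $f$, we have $B_j\Lambda\ne0$ for all $f'$ outside a proper subspace. The claim and Fubini's theorem finish the proof. ∎

**Corollary 1** *Almost every $g\in\mathcal P_K$ is identified if $d=1$, if $K\le4$, if $K=5$ and $d\le6$, or if $(d,K)=(2,6)$. In all other cases, almost no $g$ is identified.*

**Proof.** By (13), the criterion is $dh_2\ge h_{K-1}$. It holds for $d=1$ and for $K\le4$. For $K=5$ it reads $(d-1)(d-6)\le0$, and for $K=6$ it reads $(d-1)(d-2)(d+12)\le0$. It fails at $(d,K)=(2,7)$, and failure persists as $K$ grows. ∎

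For two regressors, (14) becomes $K\le3j+6$, and (13) equals $K^2/24+O(K)$. In high degree, about one twelfth of the model's degrees of freedom are lost.

### 4.3 Exceptional polynomials

Example (1) shows that particular polynomials can fail in degrees where almost all are identified. The next lemma produces such examples.

**Lemma 3** *Let $\mathcal A$ be a finite set of nonzero exponents of degree at most $K$ such that*

*(a) $\sum_i\max\{\alpha_i-\alpha_i',0\}>J$ for all distinct $\alpha,\alpha'\in\mathcal A$, and*

*(b) no $p\in\mathcal P_J$ with $p(0)=0$ equals 1 on all of $\mathcal A$.*

*If $g=\sum_{\alpha\in\mathcal A}\theta_\alpha t^\alpha$ with every $\theta_\alpha\neq0$, then some $\delta\in\mathcal P_{K+J}$ satisfies (8) and $(\delta(D)g)(0)\ne0$.*

**Proof.** By (2), condition (8) says that $\delta$ is orthogonal to the constants and to all $t^\beta\partial^\gamma g$ with $1\le|\beta|\le J$. It suffices to show that $g$ is outside their span.

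Suppose $g=c_0+\sum c_{\beta\gamma}t^\beta\partial^\gamma g$. The term $t^\beta\partial^\gamma t^{\alpha'}$ can contribute to $t^\alpha$ only if $\alpha-\alpha'=\beta-\gamma$. By (a), this forces $\alpha'=\alpha$ and $\gamma=\beta$. Comparing coefficients of $t^\alpha$ gives

$$1=\sum_{1\le|\beta|\le J}c_{\beta\beta}\prod_i\alpha_i(\alpha_i-1)\cdots(\alpha_i-\beta_i+1)\qquad(\alpha\in\mathcal A),$$

which contradicts (b). ∎

For the opposite direction, let $\mathfrak m^k$ denote the power series with no terms of degree below $k$. Let $\mathcal J(\delta)$ be the ideal of power series generated by $\partial_1\delta,\dots,\partial_d\delta$. The following lemma is proved in the Appendix.

**Lemma 4** *Every polynomial $\delta\in\mathfrak m^2$ lies in $\mathcal J(\delta)+\mathfrak m^4$. It lies in $\mathcal J(\delta)+\mathfrak m^5$ if $d=2$, and in $\mathcal J(\delta)$ if $d=1$.*

**Theorem 3** *Every $g\in\mathcal P_K$ is identified if and only if $d=1$, $K\le3$ or $(d,K)=(2,4)$. For any $(d,K)$, the coefficients of degree at least $K-3$ are identified at every $g$.*

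**Proof.** Let $g\ne0$ and let $\delta$ satisfy (8) with $J=1$. Then $\delta\in\mathfrak m^2$, and $\mathcal J(\delta)$ annihilates $g$. By Lemma 4, $\delta(D)g$ has degree at most $K-4$. It has degree at most $K-5$ if $d=2$, and it vanishes if $d=1$. Here a negative degree means that the polynomial is zero. This proves the positive statements.

For the converse, apply Lemma 3 with $J=1$ to (1) when $d=2$ and $K\ge5$. When $d\ge3$ and $K\ge4$, apply it to

$$g(t)=t_1^4+t_2^4+t_3^4+t_1t_2t_3. \tag{16}$$

Condition (a) is immediate. A linear function equal to 1 at the exponents of the pure powers takes the value $4/5$, respectively $3/4$, at the remaining exponent. So (b) holds. ∎

### 4.4 Summary

Table 1 collects the thresholds from Theorem 3 and from (14) with $j=0$ and $j=1$.

| Number of regressors $d$ | 1 | 2 | 3 | 4–6 | 7–12 | ≥ 13 |
|---|---|---|---|---|---|---|
| Some parameter, at some $g$ | never | 5 | 4 | 4 | 4 | 4 |
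| A given value $g(t_0)$, at almost every $g$ | never | 7 | 6 | 6 | 5 | 5 |
| A given marginal effect, at almost every $g$ | never | 10 | 9 | 8 | 8 | 7 |

Table 1: Smallest degree $K$ at which identification fails.

## 5 Higher Moments of the Measurement Error

Model (4) restricts only the conditional mean of $\Delta x$. One may hope that homoskedasticity, or a few more restrictions of that kind, would remove the problem. In this section, all structures are required to satisfy $\mathrm C_J$.

**Theorem 4**

*(i) Let $d\ge2$ and $K\ge J(J+1)(J+2)+J$. There is a $g\in\mathcal P_K$ whose intercept is nonconstant on the identified set of every structure with regression function $g$ that satisfies Assumption 2.*

*(ii) If $J\ge K-1$, every $g\in\mathcal P_K$ is identified, for any $d$.*

**Proof.** (i) For $0\le i,k\le J$, put $m=i+(J+1)k$ and

$$\alpha(i,k)=\big((J+1)m+k,\ (J+1)(J^2+2J-m),\ 0,\dots,0\big).$$

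These exponents are nonzero and have degree at most $K$. Distinct pairs give distinct $m$. If $m>m'$, then $k\ge k'$, so $\alpha_1-\alpha_1'>J$ and $\alpha_2'-\alpha_2>J$. Thus condition (a) of Lemma 3 holds.

The map $(i,k)\mapsto(\alpha_1,\alpha_2)$ is an invertible affine map of the plane. A polynomial of degree at most $J$ that equals 1 on $\{0,\dots,J\}^2$ equals 1 everywhere, so (b) holds. Lemmas 3 and 1 give the result.

(ii) Let $\tau$ be a vector of formal variables, and discard all terms of degree above $J$ in $\tau$. With $\mu(\tau)=\sum_\beta\mu_\beta\tau^\beta/\beta!$, Condition $\mathrm C_J$ and (5) give

$$E[e^{\tau\cdot(x-z)}y\,|\,z]=\mu(\tau)M(D+\tau)g,\qquad E[e^{\tau\cdot(x-z)}]=\mu(\tau)M(\tau).$$

Their ratio, $M(D+\tau)M(\tau)^{-1}M(D)^{-1}W$, is therefore observable.

For two observationally equivalent structures, let $\kappa=\log(M/\tilde M)$ and $X(s,\tau)=\kappa(s+\tau)-\kappa(s)-\kappa(\tau)$. Equating the two ratios gives $(e^{X(D,\tau)}-1)W=0$. Since $e^X-1$ is $X$ times an invertible series, $X(D,\tau)g=0$.

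Let $I$ be the ideal of power series annihilating $g$. We have shown that $\partial^\beta\kappa-\partial^\beta\kappa(0)\in I$ for $1\le|\beta|\le J$. Multiply by $s^\beta/\beta!$ and sum over $|\beta|=m$. With $\kappa_k$ denoting the component of degree $k$, this gives

$$\sum_{k>m}\binom km\kappa_k\in I\qquad(1\le m\le J).$$

As $\mathfrak m^{K+1}\subset I$, taking $m=K-1,\dots,1$ in turn shows that $\kappa_K,\dots,\kappa_2\in I$. Also $\kappa_0=\kappa_1=0$, because $v$ has mean zero in both structures. Hence $\kappa\in I$, and $\tilde g=e^{\kappa(D)}g=g$. ∎

In particular, requiring $\Delta x$ to be independent of $(z,v,\Delta y)$ identifies every polynomial. In the cases where Theorem 1 finds a failure, an estimator must then use more than $E[y|z]$ and $E[xy|z]$.

## 6 Estimation

We return to model (4). Let $\omega$ stack the coefficients of $W,C_1,\dots,C_d$. Consider the following equations in $\nu\in\mathcal P_{K+1}$ with $\nu(0)=0$:

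$$(\partial_i\nu)(D)W+\nu(D)C_i=-C_i,\qquad i=1,\dots,d. \tag{17}$$

They form a linear system $\Gamma(\omega)\nu=\gamma(\omega)$ whose entries are linear in $\omega$.

By (6), system (17) says that $\delta=(1+\nu)M-1$ satisfies $(\partial_i\delta)(D)g=0$ for all $i$. It is solved by the truncation of $1/M-1$. Moreover, $W+\nu(D)W=g+\delta(D)g$. As $\nu$ ranges over the solutions, $W+\nu(D)W$ therefore ranges over $g+\mathcal N(g)$.

Given an estimator $\hat\omega$ from a sample of size $n$, set the singular values of $\Gamma(\hat\omega)$ below $n^{-1/4}$ to zero. Let $\hat\nu$ be the Moore–Penrose inverse of the resulting matrix applied to $\gamma(\hat\omega)$, and put $\hat g=\hat W+\hat\nu(D)\hat W$.

**Theorem 5** *Fix a structure at which $n^{1/2}(\hat\omega-\omega)$ converges in distribution to a centered normal. If $L$ is identified at $g$, then $n^{1/2}\langle L,\hat g-g\rangle$ converges in distribution to a centered, possibly degenerate, normal.*

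**Proof.** Let $\varphi(u)=1/u$ near the positive eigenvalues of $\Gamma(\omega)'\Gamma(\omega)$, and $\varphi(u)=0$ near zero. Singular values are estimated with error $O_p(n^{-1/2})$. So, with probability tending to one, $\hat\nu$ equals $\varphi(\Gamma'\Gamma)\Gamma'\gamma$ evaluated at $\hat\omega$.

This function is analytic near $\omega$, and its value at $\omega$ solves (17). Thus, on the same event, $\langle L,\hat g\rangle$ is a smooth function of $\hat\omega$. Its value at $\omega$ is $\langle L,g\rangle$, because $L$ vanishes on $\mathcal N(g)$. The delta method applies. ∎

With iid data having enough moments and $z$ observed, least squares of $y$ and $(x_i-z_i)y$ on monomials in $z$ provides a suitable $\hat\omega$. The conclusion is pointwise in the structure, and we claim no uniformity.

## 7 Conclusion

With several mismeasured regressors and mean independent errors, instruments identify every polynomial only up to degree three, or degree four when there are two regressors. For almost every polynomial, the order condition (14) decides whether a given parameter is identified, and (13) counts the directions that are lost.

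The coefficients of high degree survive, while levels and marginal effects are the first to fail. Making a polynomial specification more flexible can therefore remove identification of the quantities of most interest, however strong the instruments. Constancy of the conditional moments of the measurement error up to order $K-1$ restores it.

## A Proofs

**Proof of Lemma 2.** The maps $A_m$ and $(Q,\Lambda)\mapsto A_{j+2}Q+\Lambda(D)f'$ have matrices that are polynomial in $(f,f')$. A minor that is nonzero at one complex point is nonzero at almost every real point. It thus suffices to find, for each map separately, a complex $(f,f')$ at which its rank is maximal.

For $A_m$, we use Terracini's classical argument. Take $N=h_m$ generic points $a_1,\dots,a_N\in\mathbb C^d$ and let $f=\sum_k(a_k\cdot t)^K$. Evaluation at these points is a bijection from the complex forms of degree $m$ to $\mathbb C^N$. By (3),

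$$\operatorname{im}A_m=\operatorname{span}\{t_i(a_k\cdot t)^{K-m}:\ i\le d,\ k\le N\}.$$

By (2) and (3), a form of degree $K-m+1$ pairs to zero with this span exactly when its gradient vanishes at every $a_k$.

None of the exceptions in the Alexander–Hirschowitz theorem occurs. Indeed, $h_m$ is either 1 or at least $d$. Its values are $1,3,6,\dots$ for $d=3$, then $1,4,10,\dots$ for $d=4$, and $1,5,15,\dots$ for $d=5$. Hence $A_m$ has rank $\min\{dh_m,h_{K-m+1}\}$.

For $B_j$, fix $f$ at which $A_{j+2}$ has maximal rank. Let $f'=\sum_k(b_k\cdot t)^{K-1}$ for $h_j$ generic points $b_k$. As above, $\Lambda(D)f'$ ranges over the span of the powers $(b_k\cdot t)^{K-j-1}$. Powers of linear forms span $\mathcal H_{K-j-1}$. So, starting from $\operatorname{im}A_{j+2}$, each successive generic power raises the dimension by one until the space is filled. The combined map thus has rank $\min\{dh_{j+2}+h_j,\ h_{K-j-1}\}$. Subtracting the rank of $A_{j+2}$ gives $r_j$. ∎

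**Proof of Lemma 4.** If $d=1$ and $\delta\ne0$, then $\delta$ is $s^k$ times an invertible series and $\delta'$ is $s^{k-1}$ times an invertible series. So $\delta\in\mathcal J(\delta)$.

Membership of $\delta$ in $\mathcal J(\delta)+\mathfrak m^k$ amounts to the solvability of a finite real linear system, so we may work over $\mathbb C$. It is also invariant under changes of coordinates fixing the origin. By the splitting lemma (Greuel, Lossen, and Shustin (2007), Theorem I.2.47), there are coordinates in which

$$\delta=s_1^2+\dots+s_r^2+\chi(s_{r+1},\dots,s_d),\qquad\chi\in\mathfrak m^3.$$

Then $\delta-\frac12\sum_{i\le r}s_i\partial_i\delta-\frac13\sum_{i>r}s_i\partial_i\delta\in\mathfrak m^4$, which proves the first assertion.

Now let $d=2$. If $r\ge1$, then $\chi$ involves at most one variable, and $\delta\in\mathcal J(\delta)$ by the one-variable argument. If $\delta\in\mathfrak m^4$, then $\delta-\frac14\sum_is_i\partial_i\delta\in\mathfrak m^5$.

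In the remaining case, $\delta$ has a nonzero cubic initial form $\delta_3$. A linear change of coordinates makes $\delta_3$ equal to $s_1^3+s_2^3$, $s_1^2s_2$ or $s_1^3$. In each case,

$$\mathcal B=\mathfrak m^2\mathcal J(\delta_3)+\mathfrak m^5$$

is an ideal generated by monomials and contained in $\mathcal J(\delta)+\mathfrak m^5$. Modulo $\mathcal B$, the series $\delta$ equals, respectively,

$$s_1^3+s_2^3,\qquad s_1^2s_2+c_1s_2^4,\qquad s_1^3+c_1s_1s_2^3+c_2s_2^4.$$

In the last case, if $c_2\ne0$, the substitution $s_2\mapsto s_2-c_1s_1/(4c_2)$ preserves $\mathcal B$ and removes the middle term.

So in every case, $\delta$ is congruent modulo $\mathcal B$ to a combination of at most two monomials with linearly independent exponents. Choose $w_1,w_2$ with $w_1\alpha_1+w_2\alpha_2=1$ for these exponents. The operators $s_i\partial_i$ preserve $\mathcal B$, so

$$\delta-w_1s_1\partial_1\delta-w_2s_2\partial_2\delta\in\mathcal B.$$

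Hence $\delta\in\mathcal J(\delta)+\mathfrak m^5$. ∎

## References

Alexander, J., and A. Hirschowitz (1995): "Polynomial Interpolation in Several Variables," *Journal of Algebraic Geometry*, 4, 201–222.

Ben-Moshe, D., X. D'Haultfœuille, and A. Lewbel (2017): "Identification of Additive and Polynomial Models of Mismeasured Regressors without Instruments," *Journal of Econometrics*, 200, 207–222.

Brambilla, M. C., and G. Ottaviani (2008): "On the Alexander–Hirschowitz Theorem," *Journal of Pure and Applied Algebra*, 212, 1229–1251.

Elias, J., and M. E. Rossi (2012): "Isomorphism Classes of Short Gorenstein Local Rings via Macaulay's Inverse System," *Transactions of the American Mathematical Society*, 364, 4589–4604.

Evdokimov, K. S., and A. Zeleneev (2023): "Simple Estimation of Semiparametric Models with Measurement Errors," arXiv:2306.14311.

Greuel, G.-M., C. Lossen, and E. Shustin (2007): *Introduction to Singularities and Deformations*. Springer.

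Hausman, J., H. Ichimura, W. Newey, and J. Powell (1991): "Identification and Estimation of Polynomial Errors-in-Variables Models," *Journal of Econometrics*, 50, 273–295.

Hu, Y., and S. M. Schennach (2008): "Instrumental Variable Treatment of Nonclassical Measurement Error Models," *Econometrica*, 76, 195–216.

Jelisiejew, J. (2017): "Classifying Local Artinian Gorenstein Algebras," *Collectanea Mathematica*, 68, 101–127; arXiv:1511.08007.

"Jets, Differential Constants and Vector Fields on Fat Points: Counterexamples to Christophersen's Conjecture," preprint, arXiv:2612.44121.

Newey, W. (2001): "Flexible Simulated Moment Estimation of Nonlinear Errors-in-Variables Models," *Review of Economics and Statistics*, 83, 616–627.

Reiffen, H.-J. (1967): "Das Lemma von Poincaré für holomorphe Differentialformen auf komplexen Räumen," *Mathematische Zeitschrift*, 101, 269–284.

Saito, K. (1971): "Quasihomogene isolierte Singularitäten von Hyperflächen," *Inventiones Mathematicae*, 14, 123–142.

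Schennach, S. M. (2007): "Instrumental Variable Estimation of Nonlinear Errors-in-Variables Models," *Econometrica*, 75, 201–239.

Wang, L., and C. Hsiao (2011): "Method of Moments Estimation and Identifiability of Semiparametric Nonlinear Errors-in-Variables Models," *Journal of Econometrics*, 165, 30–44.

Zinde-Walsh, V. (2014): "Measurement Error and Deconvolution in Spaces of Generalized Functions," *Econometric Theory*, 30, 1207–1246; arXiv:1009.4217.
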